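\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{proofsketch}{Proof sketch}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fdiv}{\mathrm{D}_f}
\newcommand{\eps}{\varepsilon}

\title{On Weak-to-Strong Generalization and Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak-to-strong generalization (W2SG), a strong student is trained on the predictions of a weak teacher.
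The main theorem of \citet{yao2025f} bounds the gap between their $f$-divergence risks by a constant times the square root of their disagreement.
Its proof passes through total variation distance and imports a generalized Pinsker inequality.
We prove the theorem with one biased coin toss and Jensen's inequality.
Every other step of the main estimate is an identity, and the constant is explicit.
We assume only two conditions on which the original proof already relies, and we show that the statement is false if either is dropped.
\end{abstract}

\section{Introduction}

A strong model fine-tuned on the outputs of a weaker one can end up more accurate than its teacher \citep{burns2023}.
\citet[Theorem~4.1]{yao2025f} limit this effect when the loss is an $f$-divergence.
For a teacher $G^w$, a student $G^{sw}$ and a ground truth $G^\star$, their main theorem reads
\begin{equation}\label{eq:target}
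\left|R_f(G^{sw},G^\star)-R_f(G^w,G^\star)\right|
=\cO\Big(\sqrt{R_f(G^{sw},G^w)}\Big).
\end{equation}
Their sample complexity and mutual information bounds are both built on it.

Their proof has three stages.
The mean value theorem bounds the risk gap by an average total variation (TV) distance.
A result of \citet{gilardoni2010} bounds TV by the square root of the $f$-divergence at each input.
Jensen's inequality then moves the average inside the square root.
Most of the work lies in the imported stage, which is a weighted H\"older inequality whose constant is a supremum that must still be shown to be finite.
This suggests a question:
\textit{Can the risk gap be compared with the disagreement directly, with no distance in between?}

It can.
We use a coin to split the student--teacher likelihood ratio into two random variables.
With the right bias, their means are exactly $1$ plus and $1$ minus a multiple of the risk gap, and Jensen's inequality finishes the proof.
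The complete argument is in Appendix~\ref{proof:main}.
Our results are as follows.
\begin{enumerate}
\item We prove an inequality for every convex generator $f$, smooth or not, that contains~\eqref{eq:target} (Theorem~\ref{thm:main}).
\item We check that no strength is lost. Our two conditions follow from facts used in the original proof, and neither can be omitted (Proposition~\ref{prop:needed}). For the standard losses, the student needs no restriction (Corollary~\ref{cor:any}).
\item Separately, we give a short verification of the equivalence of regularized losses from the same paper (Theorem~\ref{thm:equiv}).
\end{enumerate}
The first item does not depend on the other two.

\section{Related Work}

\paragraph{Weak-to-strong generalization.}
After the experiments of \citet{burns2023}, the student's gain was related to its disagreement with the teacher by \citet{charikar2024} for the squared loss and by \citet{mulgund2025} for Bregman losses; see also \citet{osooli2026}.
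Square-root bounds for the Kullback--Leibler (KL) and cross-entropy losses appear in \citet{yao2025cap,yao2025rev}.
The extension to $f$-divergences, and the idea of expressing the risk gap through slopes of $f$, are due to \citet{yao2025f}.
We know of no other proof of their general statement in the literature.

\paragraph{$f$-Divergence inequalities.}
Comparisons with TV and $\chi^2$ are developed by \citet{gilardoni2010}, \citet{sason2016} and \citet{george2024}.
\citet{agrawal2021} use convex duality to find optimal bounds in terms of differences of means.
The closest work to ours is \citet{brocker2009}, who generalizes an argument that he credits to \citet{vapnik1998}.
He applies Jensen's inequality to $f(t)=f(\max\{t,1\})+f(\min\{t,1\})$ and obtains $\fdiv\ge f(1+\mathrm{TV})+f(1-\mathrm{TV})$.
We take the idea of splitting from him.
Our change is to split at random, with a bias given by the slope of the loss, so that the risk gap appears in place of TV.
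The equivalence of regularized problems originates with \citet{daunas2024,daunas2026}.

\section{Preliminaries}

\subsection{Classification with \texorpdfstring{$f$}{f}-Divergence Losses}

Inputs $x$ follow a distribution $\cP$.
A model is a measurable map from inputs to probability vectors on $k$ classes with positive entries.

\begin{definition}[$f$-divergence and disagreement]
Let $f:(0,\infty)\to\R$ be convex with $f(1)=0$.
For positive probability vectors $P,Q$ and models $g,h$, set
\[
\fdiv(P\|Q)\triangleq\sum_{i=1}^k Q_i\,f\!\left(\frac{P_i}{Q_i}\right),
\qquad
R_f(g,h)\triangleq\E_{x\sim\cP}\left[\fdiv(g(x)\|h(x))\right].
\]
\end{definition}

\subsection{The Weak-to-Strong Setting}\label{sec:setting}

Fix $G^w$ and $G^\star$ with $R_f(G^w,G^\star)<\infty$, so that the left side of~\eqref{eq:target} is defined.
The student $G^{sw}$ need not minimize anything.
Write
\[
\Delta\triangleq R_f(G^{sw},G^\star)-R_f(G^w,G^\star),
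\qquad
\eps\triangleq R_f(G^{sw},G^w).
\]
For an input $x$ and a class $i$, abbreviate $p=[G^{sw}(x)]_i$, $q=[G^w(x)]_i$ and $r=[G^\star(x)]_i$.

\begin{definition}[Slope and curvature conditions]
Define the chord slope
\[
S=S(x,i)\triangleq\frac{f(p/r)-f(q/r)}{p/r-q/r},
\]
with $S=0$ when $p=q$.
The two conditions, with constants $L,c>0$, are
\begin{align}
|S|&\le L &&\text{for all $x$ and $i$}, \tag{S}\label{S}\\
f(1+t)+f(1-t)&\ge c\,t^2 &&\text{for all $|t|<1$}. \tag{C}\label{C}
\end{align}
\end{definition}

\citet{yao2025f} do not list these conditions in their statement, but their proof uses both.

For \eqref{S}, their proof takes ratios of model outputs to be bounded, and its constant contains $\sup|f'(\xi_i)|$, where $\xi_i$ is a mean value point.
Since $f'(\xi_i)=S$ whenever $p\ne q$, that supremum is an admissible $L$.
Even without differentiability, \eqref{S} holds whenever $p/r$ and $q/r$ stay in a compact subinterval of $(0,\infty)$, because a convex function is Lipschitz there.

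For \eqref{C}, their Lemma~A.1 asserts that $\mathrm{TV}=\cO(\sqrt{\fdiv})$ for all pairs of distributions.
Condition \eqref{C} asks this only of $(\frac{1+t}2,\frac{1-t}2)$ and $(\frac12,\frac12)$, where $\mathrm{TV}=|t|/2$ and $\fdiv=\frac12[f(1+t)+f(1-t)]$.
It is a one-variable property of $f$, and it holds whenever $f''(1)>0$.
Table~\ref{tab:f} gives $c$ for all seven losses that they consider.

\begin{table}[ht]
\centering
\caption{The seven losses and admissible constants in \eqref{C}, checked in Appendix~\ref{app:facts}.}
\label{tab:f}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Loss} & $f(u)$ & $f''(u)$ & $c$\\ \hline
KL & $u\ln u$ & $1/u$ & $1$\\
Reverse KL & $-\ln u$ & $1/u^2$ & $1$\\
Jensen--Shannon & $\frac12\left(u\ln u-(u+1)\ln\frac{u+1}2\right)$ & $1/(2u(u+1))$ & $1/4$\\
Jeffreys & $(u-1)\ln u$ & $1/u+1/u^2$ & $2$\\
Squared Hellinger & $1-\sqrt u$ & $u^{-3/2}/4$ & $1/4$\\
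Pearson $\chi^2$ & $(u-1)^2$ & $2$ & $2$\\
TV & $\frac12|u-1|$ & (not smooth) & $1$\\ \hline
\end{tabular}
\end{table}

\section{Theoretical Analysis}

\subsection{The Limitation Theorem from One Coin Toss}

\begin{theorem}[Proved in Appendix~\ref{proof:main}]\label{thm:main}
Let $f$ be convex with $f(1)=0$.
Every student satisfying \eqref{S} has $|\Delta|<2L$ and
\begin{equation}\label{eq:main}
f\!\left(1+\frac{\Delta}{2L}\right)+f\!\left(1-\frac{\Delta}{2L}\right)\le\eps.
\end{equation}
In particular, under \eqref{C},
\begin{equation}\label{eq:sqrt}
\left|R_f(G^{sw},G^\star)-R_f(G^w,G^\star)\right|
\le\frac{2L}{\sqrt c}\,\sqrt{R_f(G^{sw},G^w)}.
\end{equation}
\end{theorem}

\begin{proofsketch}
Draw an input, draw a class from the teacher, and toss a coin of bias $\frac12+\frac{S}{2L}$.
The coin decides which of two variables equals $p/q$; the other equals $1$.
Their means are $1\pm\frac{\Delta}{2L}$, and their $f$-values add up to $f(p/q)$, whose mean is $\eps$.
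Apply Jensen's inequality.
\end{proofsketch}

Inequality~\eqref{eq:sqrt} is~\eqref{eq:target} with an explicit constant.
It holds for every value of the disagreement, and the constant depends on $k$, $\cP$ and the models only through $L$.

Compared with the original proof, the reduction to TV, the Pinsker-type inequality and the exchange of expectation and square root have all disappeared.
The shortest alternative that we can assemble from earlier work bounds $|\Delta|$ by the TV distance between joint laws and then runs Br\"ocker's argument.
The coin makes the first of those two stages unnecessary: the Jensen step that gave his lemma now gives the whole theorem.

\subsection{Scope of the Two Conditions}

Convexity of $f$ and positivity of the outputs do not by themselves imply~\eqref{eq:target}.
This is so even if the constant may depend on $f$, $\cP$, $G^w$ and $G^\star$, and even if the bound is only required as $\eps\to0$.

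\begin{proposition}[Proved in Appendix~\ref{proof:needed}]\label{prop:needed}
Neither condition can be dropped.
\begin{enumerate}
\item[(a)] For every non-affine $f$ there are fixed $G^w,G^\star$ and a family of students, with all output probabilities uniformly bounded away from zero, on which~\eqref{eq:target} holds only if \eqref{C} holds for some $c>0$.
\item[(b)] For KL, which satisfies \eqref{C}, there are fixed $G^w,G^\star$ and a sequence of students, with all risks finite, such that $\eps\to0$ and $\Delta/\sqrt\eps\to\infty$.
\end{enumerate}
\end{proposition}

For affine $f$ all risks are zero.
Theorem~\ref{thm:main} therefore covers every nontrivial generator for which~\eqref{eq:target} holds in general under bounded ratios.
For the others, \eqref{eq:main} remains valid.
With $f(u)=(u-1)^4$, for instance, it gives $|\Delta|\le2L(\eps/2)^{1/4}$, and the family in (a) attains this exponent.

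For TV, \eqref{S} always holds with $L=\frac12$.
For the other standard losses, it is enough to bound the ratio of the teacher to the ground truth.

\begin{corollary}[Proved in Appendix~\ref{proof:any}]\label{cor:any}
Let $f$ be one of the six smooth generators in Table~\ref{tab:f}.
Suppose that $1/B\le q/r\le B$ for all $x$ and $i$, where $B>1$, and let $L_B=\max_{[1/B,B]}|f'|$.
Then every student satisfies
\[
|\Delta|\le\frac{2L_B}{\sqrt c}\sqrt\eps+B\eps.
\]
Hence~\eqref{eq:target} holds uniformly over all students with $\eps\le1$.
\end{corollary}

\subsection{Equivalence of Regularized Losses}

\citet[Theorem~4.3]{yao2025f} also show that a change of generator can be absorbed into the regularizer.
We state this in the form that their proof treats: the prediction at each training input varies freely, and the penalty is held fixed.
The problem then separates over inputs, so we consider one of them.
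Let $Q$ be the teacher's prediction, let $\ell:\{1,\dots,k\}\to\R$ be the penalty, and let $\alpha>0$.
For a likelihood ratio $g>0$ with $\E_Q[g]=1$, put
\[
J_{f,\ell}(g)\triangleq\E_Q\left[f(g)+\alpha\,\ell\,g\right].
\]

\begin{theorem}[Proved in Appendix~\ref{proof:equiv}]\label{thm:equiv}
Let $f_1,f_2$ be strictly convex, differentiable generators, and suppose that $J_{f_1,\ell}$ attains its minimum.
Then there is a function $v$ such that $J_{f_1,\ell}$ and $J_{f_2,v\circ\ell}$ have the same unique minimizer and the same minimum.
\end{theorem}

\begin{proofsketch}
Choose $v$ to cancel the tangent of $f_2$ at the first minimizer, and use that a strictly convex function lies above its tangents.
\end{proofsketch}

The original proof presupposes attainment when it introduces its normalization function.
The transformation $v$ is that of \citet{daunas2024}.
We only replace the Gateaux differential computation by the standard tangent-line check.

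\section{Conclusion}

The limitation theorem for $f$-divergence losses in W2SG is Jensen's inequality applied to a randomly split likelihood ratio.
The proof separates the roles of the two conditions.
The slope bound makes the coin's bias a probability, and the growth of $f(1+t)+f(1-t)$ sets the exponent.

\section*{Limitations}

We have not optimized the constant, which~\eqref{eq:target} leaves unspecified.
For KL, the sharp Pinsker inequality improves~\eqref{eq:sqrt} by a factor of $\sqrt2$.
The finite-sample results of \citet{yao2025f} combine~\eqref{eq:target} with standard generalization bounds, and we do not reprove those bounds.
Theorem~\ref{thm:equiv} makes no claim about minimizers within a restricted parametric family.

\appendix
\bigskip
{\LARGE\centering\textbf{Appendix}\par}

\section{Some Standard Facts}\label{app:facts}

The only outside result in the proof of Theorem~\ref{thm:main} is the following.

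\begin{lemma}[Jensen's inequality]
If $f:(0,\infty)\to\R$ is convex and $U>0$ is integrable, then $\E[f(U)]$ exists in $(-\infty,\infty]$ and $f(\E[U])\le\E[f(U)]$.
\end{lemma}

The two remarks below serve only to recognize generators that satisfy \eqref{C}.
Write $\omega(t)=f(1+t)+f(1-t)$.

\begin{remark}[Condition \eqref{C} is local]
The function $\omega$ is even and convex, hence nondecreasing on $[0,1)$.
If $\omega(t)\ge c_0t^2$ on $[0,t_0]$ for some $c_0>0$ and $0<t_0<1$, then \eqref{C} holds with $c=c_0t_0^2$.
In particular, $f''(1)>0$ suffices, since then $\omega(t)/t^2\to f''(1)$ as $t\to0$.
\end{remark}

\begin{remark}[The constants in Table~\ref{tab:f}]
In the six smooth rows $f''$ is convex, so $\omega''\ge2f''(1)$.
Since $\omega(0)=\omega'(0)=0$, we may take $c=f''(1)$.
For TV, $\omega(t)=|t|\ge t^2$.
\end{remark}

\section{Main Proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

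\begin{proof}
Draw $x\sim\cP$, then draw a class $i\sim G^w(x)$, and put $T=p/q$.
The definition of $S$ says that $rf(p/r)-rf(q/r)=q\,S\,(T-1)$.
Summing over classes and averaging over inputs, we have
\begin{equation}\label{eq:means}
\E[T]=1,\qquad \E[f(T)]=\eps,\qquad \E[S\,(T-1)]=\Delta.
\end{equation}
Given $(x,i)$, toss a coin with heads probability $\frac12+\frac{S}{2L}$, which lies in $[0,1]$ by \eqref{S}.
Set $(U,V)=(T,1)$ on heads and $(U,V)=(1,T)$ on tails.
By~\eqref{eq:means},
\begin{align*}
\E[U]&=1+\E\left[\left(\tfrac12+\tfrac{S}{2L}\right)(T-1)\right]=1+\tfrac{\Delta}{2L},\\
\E[V]&=1+\E\left[\left(\tfrac12-\tfrac{S}{2L}\right)(T-1)\right]=1-\tfrac{\Delta}{2L}.
\end{align*}
Both variables are positive, so $|\Delta|<2L$, and
\begin{align*}
f\left(1+\tfrac{\Delta}{2L}\right)+f\left(1-\tfrac{\Delta}{2L}\right)
&\le\E[f(U)+f(V)] \tag{Jensen's inequality}\\
&=\E[f(T)]=\eps. \tag{$f(1)=0$}
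\end{align*}
This is~\eqref{eq:main}.
Under \eqref{C} its left side is at least $c\Delta^2/(4L^2)$, which gives~\eqref{eq:sqrt}.
\end{proof}

\begin{remark}
If the student is random and \eqref{S} holds with a common $L$, draw the student first, independently of $x$.
The same lines give $|\E[\Delta]|\le2L\sqrt{\E[\eps]/c}$.
This is the averaged form that \citet{yao2025f} use for their mutual information bound.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:needed}}\label{proof:needed}

\begin{proof}
(a) Since $f$ is not affine, it has supporting lines with slopes $s_1>s_2$ at some points $u_1,u_2>0$.
Choose $a>0$ with $2a<1$ and $a/u_1+a/u_2<1$.
For $0\le t\le\frac12$, take the constant models
\begin{gather*}
G^\star=\left(\tfrac a{u_1},\ \tfrac a{u_2},\ 1-\tfrac a{u_1}-\tfrac a{u_2}\right),
\qquad G^w=(a,\ a,\ 1-2a),\\
G^{sw}=\big(a(1+t),\ a(1-t),\ 1-2a\big).
\end{gather*}
All entries are bounded away from zero uniformly in $t$.
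We have $\eps=a\,\omega(t)$, which tends to zero with $t$, and
\[
\Delta=\frac a{u_1}\big[f(u_1+u_1t)-f(u_1)\big]+\frac a{u_2}\big[f(u_2-u_2t)-f(u_2)\big]
\ge a(s_1-s_2)\,t.
\]
If $\Delta\le K\sqrt\eps$ for some $K>0$ and all small $t$, then $\omega(t)\ge a(s_1-s_2)^2t^2/K^2$ for those $t$.
Since \eqref{C} is local, it follows.

(b) Let the inputs be the positive integers, with $\cP(m)=2^{-m}$, and put $z_m=(3/2)^m$.
Take
\[
G^w(m)=\left(\tfrac12,\tfrac12\right),\qquad
G^\star(m)=\frac{(1,\ e^{z_m})}{1+e^{z_m}}.
\]
The teacher's risk is $\sum_m2^{-m}\ln\cosh(z_m/2)\le\frac12\sum_m(3/4)^m<\infty$.
Let the $m$-th student predict $(\frac34,\frac14)$ at input $m$ and copy the teacher elsewhere.
Let $d>0$ be the KL divergence of $(\frac34,\frac14)$ from $(\frac12,\frac12)$.
Then
\[
\eps=2^{-m}d,\qquad \Delta=2^{-m}\left(d+\frac{z_m}4\right).
\]
Hence $\eps\to0$, while $\Delta^2/\eps\ge(9/8)^m/(16d)\to\infty$.
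\end{proof}

\subsection{Proof of Corollary~\ref{cor:any}}\label{proof:any}

\begin{proof}
We may assume $\eps<\infty$.
From Table~\ref{tab:f}, $0\le sf''(st)\le Bf''(t)$ for all $t>0$ and $s\in[1/B,B]$.
Integrating twice in $t$, starting from $t=1$, gives
\[
0\le\frac{f(st)-f(s)}{s}-f'(s)(t-1)\le B\big[f(t)-f'(1)(t-1)\big].
\]
Put $s=q/r$ and $t=T$, and take expectations as in Appendix~\ref{proof:main}.
The fraction has mean $\Delta$, so
\[
0\le\Delta-\Delta_0\le B\eps,
\qquad\text{where }\Delta_0=\E\big[f'(q/r)\,(T-1)\big].
\]
The coin argument uses only~\eqref{eq:means} and the bound on $S$.
It therefore applies with $(f'(q/r),L_B,\Delta_0)$ in place of $(S,L,\Delta)$, and gives $|\Delta_0|\le2L_B\sqrt{\eps/c}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{proof:equiv}

\begin{proof}
Let $g^*$ minimize $J_{f_1,\ell}$.
A small amount of mass can be moved in either direction between any two classes, so $f_1'(g^*)+\alpha\ell$ is constant across classes.
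As $f_1'$ is injective, classes with equal $\ell$ have equal $g^*$.
For any $\gamma\in\R$ we may therefore define $v$ on the range of $\ell$ by
\[
\alpha\,v(\ell)=\gamma-f_2'(g^*).
\]
Let $(f,h)$ be either $(f_1,\ell)$ or $(f_2,v\circ\ell)$.
In both cases $f'(g^*)+\alpha h$ is constant.
Since $\E_Q[g-g^*]=0$,
\[
J_{f,h}(g)-J_{f,h}(g^*)=\E_Q\big[f(g)-f(g^*)-f'(g^*)(g-g^*)\big].
\]
By strict convexity this is positive unless $g=g^*$, so $g^*$ is the unique minimizer of both objectives.
Finally, $\gamma$ enters $J_{f_2,v\circ\ell}$ as an additive constant, and we choose it to make the two minima equal.
\end{proof}

\end{document}
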